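\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Superfast Near-Optimal Low-Rank Approximation and \\ Volume Maximization for Sign-Regular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\begin{itemize}
\item
Cross-Approximation iterations often compute an accurate Low-Rank Approximation\footnote{We use the acronyms {\em C--A} and {\em LRA}.} of an $m\times n$ matrix from a small fraction of its entries, although no algorithm can do so for all inputs. We give worst case guarantees for a classical family, the {\em sign-regular} matrices, in which the minors of each order are nonzero and have a common sign.
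\item
If the minors of order at most $r+2$ have this property, then $\tilde O((m+n)r^2/\epsilon)$ entries yield a rank-$r$ approximation whose Frobenius error is within a factor of $1+\epsilon$ from optimal. With order $r-1$ in place of $r+2$, every finite factor requires $\Omega(mn)$ entries.
\item
If all minors are positive, then a {\em deterministic} algorithm reaches the factor $1+\epsilon$ in {\em every unitarily invariant norm}. It reads $\tilde O((m+n)r)$ entries, which is optimal up to logarithmic factors, and performs $\tilde O((m+n)r^3)$ arithmetic operations. Its cost is polylogarithmic in $1/\epsilon$ and does not depend on the coherence, the conditioning, or the singular value gaps of the input.
\item
For the latter matrices we also find an $r\times r$ submatrix of {\em globally maximal volume}, which is NP-hard in general. This takes polynomial time for all $r$ and nearly linear time in $m+n$ for fixed $r$.
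\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Superfast LRA: the problem and our results}

Pan, Luan, Svadlenka, and Zhao \cite{PLSZ16} call an LRA algorithm {\em superfast} if its time and memory are sublinear in the number $mn$ of input entries. They set out to explain the practical success of C--A iterations, to verify and refine the output superfast, and to accelerate the Fast Multipole Method by these means. A matrix with a single nonzero entry in an unknown position defeats every superfast algorithm, and so they proved accuracy for random inputs. Their tests, however, succeeded on deterministic matrices arising from integral equations. It is natural to ask which property of such matrices makes superfast LRA possible.

The tests themselves suggest a candidate. Three of their six benchmark families, {\em baart}, {\em wing}, and {\em inverse Laplace}, have kernels of the form $a(s)b(t)\exp(x(s)y(t))$ for positive $a,b$ and monotone $x,y$. These kernels are {\em totally positive} up to reversal of one variable \cite{K68}. A fourth one, {\em foxgood}, has the {\em sign-regular} kernel $\sqrt{s^2+t^2}$ (cf. \cite{BJ15}). Further totally positive examples are Cauchy matrices with separated real nodes, Vandermonde matrices with positive nodes, Gaussian kernel matrices on a line, and all square products of such matrices.

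We prove that the signs of the minors alone suffice. Our algorithms access only the entries of the input $M$ and need no kernel, no nodes, and no smoothness. The class is not described by a small number of parameters, for it is open in $\mathbb R^{m\times n}$. It is invariant under positive scaling of rows and columns, and so it contains arbitrarily coherent matrices. Write $N=m+n$.

\begin{enumerate}
\item
{\em Certified C--A iterations} (Theorem \ref{thca}). If $M$ is sign-regular of order $r+2$, then a deterministic C--A algorithm reads $O(Nr\log 2r)$ entries, approximates $M$ within a factor of $2(r+1)^2$ from the optimal entrywise error, and outputs the exact value of its own error.
\item
{\em Relative Frobenius error} (Theorem \ref{thfro}). Under the same assumption, random scaling followed by refinement gives the factor $1+\epsilon$ in the Frobenius norm, in $N\cdot{\rm poly}(r,1/\epsilon,\log N)$ operations.
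\item
{\em The accuracy of the truncated SVD} (Theorem \ref{thsvd}). If $M$ is totally positive, then a deterministic algorithm reads $\tilde O(Nr)$ entries, performs $\tilde O(Nr^3)$ operations, and outputs a matrix $Z$ of rank at most $r$ such that
$$\sigma_j(M-Z)\le\sigma_{r+j}(M)+\epsilon\,\sigma_{r+1}(M)\quad\hbox{for all }j\ge1.$$
The error is relative to $\sigma_{r+1}(M)$, and the cost is the same however small the ratio $\sigma_{r+1}(M)/\sigma_1(M)$ is.
\item
{\em Maximal volume} (Theorem \ref{thvol}). For totally positive $M$ the volume maximization problem, which C--A iterations treat heuristically, is solvable exactly in polynomial time, and in $N^{1+o(1)}$ operations if $r=o(\log N/\log\log N)$.
\end{enumerate}

All four results start from one fact: the residual of a cross approximation inherits sign regularity, up to known signs of its rows and columns. Its largest entry can therefore be located by monotone matrix searching at the price of $O(N)$ entries.

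Our model of computation is exact arithmetic, and this is a real restriction. Rounding the entries of an ill-conditioned matrix can change the signs of its minors. We prove nothing about numerical stability and report no numerical tests.

\subsection{Related works}

For general inputs the known guarantees for superfast LRA rely on randomness of the input \cite{PLSZ16} or on incoherence and sparsity of its factors \cite{CD13}, \cite{CY24}; see the survey \cite{EKN26}. The recent convergence theory for greedy and random pivoting \cite{G26}, \cite{GW26} uses pivoting rules that, for a matrix given only by its entries, inspect the whole residual.

Relative Frobenius error in sublinear time is known for positive semidefinite matrices \cite{MW17}, \cite{BCW20} and for distance matrices of negative type \cite{BCW20}; see also \cite{MS24} for the semidefinite Toeplitz case. These algorithms are randomized and have cost polynomial in $1/\epsilon$. The semidefinite class admits no counterpart of Theorem \ref{thsvd}, since a nearly optimal rank-one approximation of $I+{\bf e}_i{\bf e}_j^T+{\bf e}_j{\bf e}_i^T$ in the spectral norm reveals the hidden pair $(i,j)$.

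The closest predecessor of our Section \ref{sca} is \cite{LPS19}, on deterministic superfast CUR approximation of semidefinite matrices, for which the largest entry lies on the diagonal. Our error bound in that section uses the argument of Goreinov and Tyrtyshnikov \cite{GT01}, \cite{GT11}. Exchanges that increase the volume are standard; see \cite{SG20} and \cite{DGTY24}.

Micchelli and Pinkus \cite{MP78} proved optimality properties of cross approximation for totally positive kernels, without bounding the cost of finding it. Koev \cite{K05} computes all singular values of a totally nonnegative matrix with high relative accuracy in floating point arithmetic, in cubic time from a bidiagonal factorization. For special families such as Cauchy and Vandermonde matrices one can exploit displacement structure \cite{BT17}. We know of no earlier superfast LRA with relative error bounds for the whole class of totally positive or sign-regular matrices.

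Our tools are the matrix searching algorithms of \cite{AKMSW87} and \cite{AP88}, the classical behavior of total positivity under Schur complementation \cite{A87}, scaling by exponential variables \cite{A17}, \cite{WZ13}, and the path counting method of \cite{S91}, \cite{S04}, \cite{RS05}.

\subsection{Organization of the paper}

Section \ref{sdef} contains definitions and auxiliary results. In Sections \ref{sca}--\ref{svol} we prove the four results listed above. In Section \ref{sapp} we apply them to error estimation and to fast multiplication by a vector. Appendix \ref{across} contains the proof of a determinantal inequality, and Appendix \ref{ahard} contains lower bounds.

\medskip
\noindent{\em Some conventions}

\begin{itemize}
\item
Throughout, $M\in\mathbb R^{m\times n}$, $N=m+n$, $1\le r<\min\{m,n\}$, $0<\epsilon\le1$, and $\ell=\log(N/\epsilon)$. The notation $\tilde O$ hides powers of $\ell$.
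\item
A {\em flop} is an exact arithmetic operation, square root, or comparison. As is customary, we count the SVD of an $r\times r$ matrix as $O(r^3)$ flops. Matrices of low rank are stored in factored form.
\end{itemize}

\section{Definitions and Auxiliary Results}\label{sdef}

\subsection{Basic definitions}

\begin{itemize}
\item
$\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_C$ are the spectral, Frobenius, and Chebyshev norms; $\|M\|_C=\max|M_{ij}|$.
\item
$\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values, padded with zeros, $M_r$ is the rank-$r$ truncation of the SVD, and $\tau_{r+1}(M)=\|M-M_r\|_F$.
\item
A {\em generator of size} $k$ is a nonsingular $k\times k$ submatrix $G=M_{\mathcal I,\mathcal J}$. Its {\em volume} is $|\det G|$. It defines $C=M_{:,\mathcal J}$, $U=G^{-1}$, $R=M_{\mathcal I,:}$, and the {\em residual} $E=M-CUR$, which vanishes in the rows $\mathcal I$ and the columns $\mathcal J$. The empty generator has determinant 1 and residual $M$.
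\item
A {\em step of complete pivoting} finds a position $(i,j)$ with $|E_{ij}|=\|E\|_C$ and appends $i$ to $\mathcal I$ and $j$ to $\mathcal J$. This multiplies the volume by the {\em pivot} $|E_{ij}|$ and replaces $E$ by $E-E_{:,j}E_{i,:}/E_{ij}$.
\item
$M$ is {\em sign-regular of order} $p$ if, for every $l\le p$, its $l\times l$ minors are nonzero and have a common sign, which may depend on $l$. It is {\em totally positive} if all its minors are positive.\footnote{Many authors add the word ``strictly'' in both cases.}
\end{itemize}

\subsection{Auxiliary results}

\begin{lemma}\label{lesmawk}{\rm [Monotone matrix searching. See \cite{AKMSW87}.]}
Suppose that an $m\times n$ matrix has positive entries and that its $2\times2$ minors are all positive or all negative. Then the maxima of all its rows can be found by using $O(m+n)$ entries and comparisons.
\end{lemma}

\begin{lemma}\label{lelw}{\rm [The Loewner--Whitney theorem. See \cite[Chapter 2]{FJ11}.]}
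A square totally positive matrix is a product of nonnegative bidiagonal matrices, each having at most one nonzero off-diagonal entry.
\end{lemma}

\begin{lemma}\label{lemm}{\rm [Block Krylov iterations. See \cite[Theorem 1]{MM15}.]}
For $B\in\mathbb R^{m\times n}$ one can compute a matrix $Z$ of rank at most $r$ such that $\|B-Z\|_F\le(1+\epsilon)\tau_{r+1}(B)$ with probability at least $0.99$. This takes $O(r\epsilon^{-1/2}\log N)$ multiplications of $B$ and $B^T$ by vectors and $N\cdot{\rm poly}(r,1/\epsilon,\log N)$ further flops.
\end{lemma}

\begin{lemma}\label{leres}{\rm [The minors of a residual. Cf. \cite{A87}.]}
Let $E$ be the residual of a generator $G=M_{\mathcal I,\mathcal J}$ of size $k$. For $i\notin\mathcal I$ and $j\notin\mathcal J$ write
$$\widehat E_{ij}=s_iE_{ij}t_j,\qquad s_i=(-1)^{|\{i'\in\mathcal I:\,i'>i\}|},\qquad t_j=(-1)^{|\{j'\in\mathcal J:\,j'>j\}|}.$$
Then every minor of $\widehat E$ satisfies
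\begin{equation}\label{eqminor}
\det\widehat E_{\mathcal I',\mathcal J'}=\det M_{\mathcal I\cup\mathcal I',\,\mathcal J\cup\mathcal J'}/\det G.
\end{equation}
Hence $\widehat E$ is sign-regular of order $p$ if $M$ is sign-regular of order $k+p$, and $\widehat E$ is totally positive if $M$ is.
\end{lemma}

\begin{proof}
List the rows $\mathcal I$ before $\mathcal I'$ and the columns $\mathcal J$ before $\mathcal J'$. By Schur's formula the resulting matrix has determinant $\det G\det E_{\mathcal I',\mathcal J'}$. Sorting its rows and columns multiplies the determinant by $\prod_{i\in\mathcal I'}s_i\prod_{j\in\mathcal J'}t_j$.
\end{proof}

\begin{corollary}\label{copiv}{\rm [Superfast complete pivoting.]}
Let $M$ be sign-regular of order $k+2$, and let $CUR$, for a generator of size $k$, be given as a sum of $k$ matrices of rank one. Then an entry of $E$ of maximal absolute value can be found by reading $O(N)$ entries of $M$ and performing $O(N(k+1))$ flops. The first $k$ steps of complete pivoting involve $O(Nk)$ entries and $O(Nk^2)$ flops overall.
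\end{corollary}

\begin{proof}
Apply Lemma \ref{lesmawk} to $\widehat E$ or $-\widehat E$, whichever is positive. An entry of this matrix costs one entry of $M$ and $O(k+1)$ flops.
\end{proof}

\begin{remark}\label{reorder}
The order of the rows and columns need not be known. Under sign regularity of order 2 the ratio of any two columns is strictly monotone in the row index. Sorting it restores the order of the rows up to reversal, and likewise for the columns. Reversal preserves sign regularity, and in the totally positive case one $2\times2$ minor shows whether it is needed.
\end{remark}

\section{Superfast C--A Iterations with an Exact Error Certificate}\label{sca}

C--A iterations that inspect only the current rows and columns can fail even on totally positive inputs. Take $M=(d_i\gamma^{(i-j)^2})_{i,j=1}^n$ for any positive $d_1,\dots,d_n$ and sufficiently small $\gamma>0$. Every diagonal entry is the largest in its row and column, and so for $r=1$ such iterations can stop at the smallest $d_i$. We therefore search the whole residual by means of Corollary \ref{copiv}.

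\begin{algorithm}\label{algca}{\rm [C--A iterations with monotone search.]}
\begin{description}
\item[{\sc Input:}] A target rank $r$ and a matrix $M$, sign-regular of order $r+2$.
\item[{\sc Output:}] A generator $G$ of size $r$ and the number $e=\|M-CUR\|_C$.
\item[{\sc Initialization:}] Obtain $G=M_{\mathcal I,\mathcal J}$ in $r$ steps of complete pivoting.
\item[{\sc Computations:}]
\begin{enumerate}
\item Find $(i,j)$ such that $|E_{ij}|=\|E\|_C$, and write $G'=M_{\mathcal I\cup\{i\},\mathcal J\cup\{j\}}$.
\item Find an $r\times r$ submatrix of $G'$ of maximal volume; it corresponds to an entry of $(G')^{-1}$ of maximal absolute value.
\item If that volume exceeds $2|\det G|$, replace $G$ by this submatrix and go to stage 1. Otherwise output $G$ and $e=|E_{ij}|$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thca}{\rm [Cost and Accuracy of Algorithm \ref{algca}.]}
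The algorithm makes at most $2r\log_2(r+1)$ replacements, reads $O(Nr\log2r)$ entries, and performs $O(Nr^3\log2r)$ flops. Its output satisfies
\begin{equation}\label{eqca}
e\le2(r+1)\sigma_{r+1}(M)\quad{\rm and}\quad e\le2(r+1)^2\min_{\rank Z\le r}\|M-Z\|_C.
\end{equation}
\end{theorem}

\begin{proof}
At termination Cramer's rule gives $\|(G')^{-1}\|_C\le2|\det G|/|\det G'|=2/e$. Therefore $e\le2(r+1)\sigma_{r+1}(G')$. Both bounds (\ref{eqca}) follow because $\sigma_{r+1}(G')\le\sigma_{r+1}(M)$ and $\sigma_{r+1}(G')\le(r+1)\|M-Z\|_C$ whenever $\rank Z\le r$.

Next let $p_1,\dots,p_r$ be the pivots of the initialization. Up to the signs of the rows and columns, a step with pivot $p$ subtracts a matrix with entries in $[0,p]$ from another such matrix, by Lemma \ref{leres}. Hence the Chebyshev norm of the residual never increases, and after the initialization
$$M=\sum_{t=1}^rL_t+E,\qquad\rank L_t=1,\qquad\|L_t\|_C=p_t,\qquad\|E\|_C\le\min_tp_t.$$
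Expand any $r\times r$ minor of this sum by linearity in the columns. There are $(r+1)^r$ terms. A term that uses some $L_t$ twice vanishes, and every other term has absolute value at most $r!\,p_1\cdots p_r$. So no volume exceeds the initial volume $p_1\cdots p_r$ by more than a factor of $(r+1)^{2r}$. This bounds the number of replacements.

Each pass reads $O(N)$ entries, including at most one new row and one new column. It performs $O(Nr^2)$ flops, including the recomputation of $CU$.
\end{proof}

\section{Superfast LRA with Relative Frobenius Error}\label{sfro}

\subsection{Random scaling}

Theorem \ref{thca} controls the Chebyshev norm. Since positive diagonal scaling preserves sign regularity, we can pass to the Frobenius norm by means of random diagonal multipliers. Let $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_n$ be independent exponential variables with mean 1, and write
$$D_1=\diag(\xi_i^{-1/2}),\qquad D_2=\diag(\zeta_j^{-1/2}),$$
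$$t=(2r+1)\ln N+\ln100,\qquad w=1+\ln(100N),\qquad\kappa=20(r+1)tw=O(r^2\log^2N).$$

\begin{lemma}\label{lescale}
Apply Algorithm \ref{algca} to $D_1MD_2$, and let $E$ be the residual of $M$ for the resulting index sets. Then $\|E\|_F\le\kappa\,\tau_{r+1}(M)$ with probability at least $0.97$.
\end{lemma}

\begin{proof}
For nonnegative $a_j$ the variable $\max_ja_j/\zeta_j$ has the distribution of $(\sum_ja_j)/\zeta_1$. So it is at least $t^{-1}\sum_ja_j$, except with probability at most $e^{-t}$. For a fixed matrix $B$, apply this to the squared entries of each row. Then condition on $\zeta_1,\dots,\zeta_n$ and apply it, with the variables $\xi_i$, to the $m$ row maxima. Obtain that
\begin{equation}\label{eqlow}
\|B\|_F\le t\,\|D_1BD_2\|_C,
\end{equation}
except with probability at most $Ne^{-t}$. The matrix $M$ has at most $N^{2r}$ generators of size $r$, and their residuals are not random. Hence with probability at least $0.99$ bound (\ref{eqlow}) holds for all of them.

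With probability at least $0.99$ all $\xi_i$ and $\zeta_j$ are at least $1/(100N)$. Since $\int_{1/(100N)}^\infty x^{-1}e^{-x}dx\le w$, the expectation of $\|D_1(M-M_r)D_2\|_F^2$ over this event is at most $w^2\tau_{r+1}^2(M)$. By Markov's inequality, with probability at least $0.98$,
$$\sigma_{r+1}(D_1MD_2)\le\|D_1(M-M_r)D_2\|_F\le10w\,\tau_{r+1}(M).$$
The residual of $D_1MD_2$ for the computed index sets is $D_1ED_2$. It remains to combine the last bound with (\ref{eqca}) and (\ref{eqlow}).
\end{proof}

\subsection{Superfast refinement}

\begin{lemma}\label{lemonge}{\rm [Compression under Sign Regularity of Order 2.]}
Let $W\in\mathbb R^{m\times n}$ be sign-regular of order $2$, and let $0<\eta\le1$. By using $O(N\eta^{-1}\log(N/\eta)\log N)$ entries and flops one can compute a matrix $\widetilde W$ such that $\|W-\widetilde W\|_F\le2\eta\|W\|_F$. The same number of flops suffices to multiply $\widetilde W$ or $\widetilde W^T$ by a vector.
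\end{lemma}

\begin{proof}
After scaling and possibly reversing the columns, the entries and the $2\times2$ minors of $W$ are positive and $\|W\|_C=1$. Define the {\em mass} of a rectangle $[a,b]\times[c,d]$ of indices as
$$\ln\frac{W_{ac}W_{bd}}{W_{ad}W_{bc}}=\sum_{a\le i<b}\ \sum_{c\le j<d}\ln\frac{W_{ij}W_{i+1,j+1}}{W_{i,j+1}W_{i+1,j}}.$$
The summands are positive. So the mass of a rectangle is at least the total mass of any disjoint subrectangles. If the mass is at most $\eta$, then on that rectangle the rank-one matrix $(W_{ic}W_{aj}/W_{ac})_{i,j}$ approximates every entry $W_{ij}$ within $\eta W_{ij}$.

Cover $W$ by a square whose side is a power of 2 less than $2N$. Process a square, always intersected with $W$, as follows. If its largest entry, found by Lemma \ref{lesmawk}, is at most $\eta/N$, replace it by zero. Otherwise, if its mass is at most $\eta$, replace it by the above rank-one matrix. Otherwise split it into four squares and process them. The process ends because a single entry has mass zero. Its output satisfies $\|W-\widetilde W\|_F^2\le\eta^2\|W\|_F^2+\eta^2\le2\eta^2\|W\|_F^2$.

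The squares of side $h$ lie on $O(N/h)$ antidiagonals. Let $Q_1,\dots,Q_q$ be the split squares on one antidiagonal, listed from northeast to southwest, and let $q\ge3$. There are positions $(a,d)\in Q_1$ and $(b,c)\in Q_q$ whose entries exceed $\eta/N$. The rectangle $[a,b]\times[c,d]$ has mass at most $2\ln(N/\eta)$ and contains $Q_2,\dots,Q_{q-1}$. Hence $q\le2+2\eta^{-1}\ln(N/\eta)$.

Thus at each of the $O(\log N)$ levels the sides of the processed squares sum to $O(N\eta^{-1}\log(N/\eta))$. Both processing a square and multiplying its block by a vector have cost proportional to its side.
\end{proof}

\begin{theorem}\label{thfro}{\rm [Superfast Near-Optimal LRA in the Frobenius Norm.]}
Let $M$ be sign-regular of order $r+2$. A randomized algorithm reads $O(Nr^2\epsilon^{-1}\ell\log^3N)$ entries, performs $N\cdot{\rm poly}(r,1/\epsilon,\log N)$ flops, and outputs a matrix $Z$ of rank at most $r$ such that, with probability at least $0.9$,
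$$\|M-Z\|_F\le(1+\epsilon)\,\tau_{r+1}(M).$$
\end{theorem}

\begin{proof}
Write $\tau=\tau_{r+1}(M)$ and compute $CUR$ as in Lemma \ref{lescale}. Apply Lemma \ref{lemonge} to the matrix $\widehat E$ of Lemma \ref{leres} with $\eta=\epsilon/(20\kappa)$. Restore the signs and the zero rows and columns, and call the result $\widetilde E$. On the event of Lemma \ref{lescale} the matrix $\widetilde M=CUR+\widetilde E$ satisfies $\|M-\widetilde M\|_F\le\epsilon\tau/10$.

Now apply Lemma \ref{lemm} to $\widetilde M$ with tolerance $\epsilon/2$, which reads no further entries of $M$. Obtain
$$\|M-Z\|_F\le(1+\epsilon/2)(1+\epsilon/10)\tau+\epsilon\tau/10\le(1+\epsilon)\tau.$$
The number of entries read is dominated by the bound of Lemma \ref{lemonge}.
\end{proof}

\section{Superfast Truncated SVD of a Totally Positive Matrix}\label{ssvd}

The minors of higher order allow us to compress the residual with exponentially small error. Then the polynomial gap between its norm and $\sigma_{r+1}(M)$ costs only logarithmic factors.

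\subsection{A hierarchical form of the residual}

We prove the following inequality in Appendix \ref{across}. Here $\per A$ denotes the permanent.

\begin{lemma}\label{lecross}
Let $A=\left(\begin{smallmatrix}*&X\\Y&*\end{smallmatrix}\right)$ be a totally positive $2k\times2k$ matrix with $k\times k$ blocks. Then
$$\det X\,\det Y\le2^{-k^2}\per A\le2^{-k^2}(2k)!\,\|A\|_C^{2k}.$$
\end{lemma}

\begin{definition}\label{defh}
The {\em size} of an $m'\times n'$ block is $N'=m'+n'$, where $m'$ or $n'$ may be zero. A block of size 1 has no entries and is called {\em $p$-hierarchical}. A block of size $N'>1$ is {\em $p$-hierarchical} if it is given as $\left(\begin{smallmatrix}B_1&X\\Y&B_2\end{smallmatrix}\right)$, where $X$ and $Y$ have rank at most $p$, while $B_1$ and $B_2$ are $p$-hierarchical, possibly rectangular, blocks of sizes $\lfloor N'/2\rfloor$ and $\lceil N'/2\rceil$.
\end{definition}

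This is the HODLR format with a partition that depends on the matrix. Multiplication by a vector takes $O(Np\log N)$ flops, and adding a matrix of rank $q$ gives a $(p+q)$-hierarchical matrix.

\begin{lemma}\label{lehier}
Let $M$ be totally positive, let $E=M-CUR$ be the residual of a given generator of size $r$ or of the empty generator, and let $k\ge1$. One can compute a $(k+1)$-hierarchical matrix $\widetilde E$ such that
$$\|E-\widetilde E\|_C\le\gamma:=2k\,2^{-k/2}\|E\|_C$$
by reading $O(Nk\log^2N)$ entries and performing $O(Nk(k+r)\log^2N)$ flops, with $r=0$ for the empty generator.
\end{lemma}

\begin{proof}
Call a submatrix of $E$ {\em compressible} if fewer than $k$ steps of complete pivoting reduce its Chebyshev norm to at most $\gamma$. Submatrices with no entries are compressible. Up to signs and zero rows and columns, every submatrix of $E$ is totally positive. So by Corollary \ref{copiv} we can test a submatrix of size $N'$, and approximate it if it is compressible, by using $O(N'k)$ entries and $O(N'k(k+r))$ flops.

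A submatrix that is not compressible has $k$ pivots exceeding $\gamma$, and thus a $k\times k$ minor of absolute value exceeding $\gamma^k$. Since
$$\gamma^{2k}=(2k)^{2k}2^{-k^2}\|E\|_C^{2k}\ge(2k)!\,2^{-k^2}\|E\|_C^{2k},$$
Lemma \ref{lecross} implies that in every $2\times2$ block partition of a submatrix of $E$ at least one off-diagonal block is compressible.

Now take an $m'\times n'$ block of size $N'>1$ and write $h=\lfloor N'/2\rfloor$. For $\max\{0,h-n'\}\le i\le\min\{m',h\}$ cut it after row $i$ and column $h-i$. Let $X_i$ and $Y_i$ be the northeastern and southwestern blocks. The block $X_i$ is empty for the smallest $i$, and $Y_i$ is empty for the largest $i$. Bisect the range of $i$, maintaining indices $a\le b$ such that $X_a$ and $Y_b$ are compressible. By the previous paragraph the midpoint can always replace one of them.

After $O(\log N')$ tests we have $b\le a+1$. Then $Y_a$ consists of $Y_b$ and at most one more row and column, which we copy exactly. So both $X_a$ and $Y_a$ are approximated within $\gamma$ by matrices of rank at most $k+1$. Apply the same procedure to the two diagonal blocks. There are $O(\log N)$ levels of recursion, and at each level the sizes sum to at most $N$.
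\end{proof}

\subsection{Deterministic deflation of a hierarchical matrix}

The next lemma adapts the standard recursive solver for this format \cite{AD13}.

\begin{lemma}\label{letest}
Given a $p$-hierarchical matrix $B$ of size $N$ and $\lambda>0$, one can either certify that $\|B\|<\lambda$ or find unit vectors ${\bf u}$ and ${\bf v}$ such that ${\bf u}^TB{\bf v}\ge\lambda$, in $O(Np^2\log^2N)$ flops.
\end{lemma}

\begin{proof}
The matrix $K=\left(\begin{smallmatrix}\lambda I&-B\\-B^T&\lambda I\end{smallmatrix}\right)$ is positive definite if and only if $\|B\|<\lambda$. Call ${\bf z}\ne{\bf 0}$ a {\em witness} if ${\bf z}^TK{\bf z}\le0$. The two parts of a witness are nonzero, and normalizing them gives the required ${\bf u}$ and ${\bf v}$.

Reorder $K$ according to the partition of $B$. Then $K=D+P\Omega P^T$, where $D=\diag(K_1,K_2)$, the matrices $K_1$ and $K_2$ are built in the same way from $B_1$ and $B_2$, the matrix $P$ has at most $4p$ columns, and $\Omega=\left(\begin{smallmatrix}O&I\\I&O\end{smallmatrix}\right)$. We recursively produce either a witness or a representation of $K^{-1}$ for positive definite $K$. For size 1 we have $K=(\lambda)$.

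A witness for $K_1$ or $K_2$, padded with zeros, is a witness for $K$. Otherwise $D$ is positive definite, and we compute $F=D^{-1}P$. The range of $F$ and the null space of $P^T$ are complementary and are orthogonal with respect to both $D$ and $K$. On that null space the quadratic forms of $K$ and $D$ coincide. So it suffices to apply symmetric elimination to the form of $K$ on the range of $F$, which has dimension at most $4p$. If no witness appears, then $K$ is positive definite and
$$K^{-1}=D^{-1}-F(\Omega+P^TF)^{-1}F^T.$$

At a block of size $N'$ we may assume that $p\le N'$. The last formula multiplies $K^{-1}$ by a vector in $O(N'p\log N')$ flops. Hence the work at this block takes $O(N'p^2\log N')$ flops, and we sum these bounds over all levels.
\end{proof}

\begin{lemma}\label{ledefl}
Let $B$ be $p$-hierarchical, $\|B\|\le\beta$, $0<\delta<\beta$, and $q\ge1$. In $O(Nq(p+q)^2\log^2N\log(2q\beta/\delta))$ flops one can compute a matrix $Y$ of rank at most $q$ such that
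$$\sigma_j(B-Y)\le\sigma_{q+j}(B)+\delta\quad\hbox{for all }j\ge1,$$
together with approximations to $\sigma_1(B),\dots,\sigma_q(B)$ within $\delta$.
\end{lemma}

\begin{proof}
Write $\eta=\delta^2/(81q^2\beta)$. We describe one step for a matrix $B$ with $\|B\|\le2\beta$. Bisection based on Lemma \ref{letest} gives unit vectors such that $s={\bf u}^TB{\bf v}\ge\max\{0,\|B\|-\eta\}$. (If $\|B\|\le\eta$, any unit vectors with $s\ge0$ will do.) Write
$$B=s{\bf u}{\bf v}^T+B'+\Delta,\qquad B'=(I-{\bf u}{\bf u}^T)B(I-{\bf v}{\bf v}^T),$$
so that $\Delta=(B{\bf v}-s{\bf u}){\bf v}^T+{\bf u}(B^T{\bf u}-s{\bf v})^T$. Each of the two vectors in parentheses has squared norm at most $\|B\|^2-s^2\le4\beta\eta$, and so $\|\Delta\|\le4\sqrt{\beta\eta}$.

The singular values of $s{\bf u}{\bf v}^T+B'$ are $s$ and those of $B'$, and $\|B'\|\le s+\eta$. Therefore
$$\sigma_{j+1}(B)\ge\min\{s,\sigma_j(B')\}-\|\Delta\|\ge\sigma_j(B')-\eta-\|\Delta\|.$$
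Together with interlacing under a change of rank one, this gives
$$\sigma_{j+1}(B)\le\sigma_j(B-s{\bf u}{\bf v}^T)\le\sigma_{j+1}(B)+\eta+2\|\Delta\|\le\sigma_{j+1}(B)+\delta/q.$$
Perform $q$ such steps, each time subtracting $s{\bf u}{\bf v}^T$. All norms remain at most $\beta+\delta\le2\beta$. Let $Y$ be the sum of the subtracted matrices; the successive values $s$ are the required approximations.
\end{proof}

\subsection{The algorithm and its error bounds}

Applying Lemma \ref{ledefl} directly to $CUR+\widetilde E$ would make the cost depend on $\sigma_1(M)/\sigma_{r+1}(M)$. We avoid this by first eliminating the very large singular values.

\begin{algorithm}\label{algsvd}{\rm [Superfast Truncated SVD.]}
\begin{description}
\item[{\sc Input:}] A totally positive matrix $M$, a target rank $r$, and a tolerance $\epsilon$.
\item[{\sc Output:}] A matrix $Z$ of rank at most $r$ and numbers $s_1\ge\dots\ge s_r$.
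\item[{\sc Initialization:}] Compute $CUR$ and $e$ by Algorithm \ref{algca}. Write $\theta=\epsilon/10$, $\delta=\theta e/N$, $\rho=Ne$, and $T=\rho+\rho/\theta$.
\item[{\sc Computations:}]
\begin{enumerate}
\item Apply Lemma \ref{lehier} for the least $k$ such that $2k\,2^{-k/2}\le\theta/N^2$. Write $\widetilde M=CUR+\widetilde E$.
\item Compute the SVD of $CUR$. Let $q\le r$ of its singular values exceed $T$, and let the columns of $P$ and $Q$ be the associated left and right singular vectors. Compute $H=P^T\widetilde MQ$ and $L=\widetilde MQH^{-1}P^T\widetilde M$, with $L=O$ if $q=0$.
\item Apply Lemma \ref{ledefl} to $S=\widetilde M-L$ with rank $r-q$, norm bound $\beta=T+2\rho$, and tolerance $\delta$. Let $Y$ be its output, with $Y=O$ if $q=r$.
\item Output $Z=L+Y$. Output in decreasing order the $q$ singular values of $H$ and the $r-q$ values found at stage 3.
\end{enumerate}
\end{description}
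\end{algorithm}

\begin{theorem}\label{thsvd}{\rm [Cost and Accuracy of Algorithm \ref{algsvd}.]}
The algorithm is deterministic, reads $O(N(r\log2r+\ell\log^2N))$ entries, and performs $O(Nr(r+\ell)^2\ell\log^2N)$ flops. Its output satisfies
\begin{equation}\label{eqsvd}
\sigma_j(M-Z)\le\sigma_{r+j}(M)+\epsilon\,\sigma_{r+1}(M)\quad\hbox{for all }j\ge1,
\end{equation}
and $|s_j-\sigma_j(M)|\le\epsilon\,\sigma_j(M)$ for $j=1,\dots,r$.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_{r+1}(M)$. By (\ref{eqca}), $e\le2(r+1)\sigma\le N\sigma$, and so $\delta\le\theta\sigma$. The spectral norm of an $m\times n$ matrix is at most $N/2$ times its Chebyshev norm. Hence
$$\|M-\widetilde M\|\le\delta\quad{\rm and}\quad\sigma_{r+1}(\widetilde M)\le\|\widetilde E\|\le\rho.$$

Extend $P$ and $Q$ to orthonormal bases. In these bases $CUR$ is block diagonal, and therefore
$$\widetilde M=\begin{pmatrix}H&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad\sigma_q(H)\ge\rho/\theta,\quad\|H_{12}\|,\|H_{21}\|\le\rho,\quad\|H_{22}\|\le T+\rho.$$
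(For $q=0$ read $\sigma_q(H)=\infty$.) In the same bases $S=\diag(O,S')$ for $S'=H_{22}-H_{21}H^{-1}H_{12}$. Thus $\|S\|\le T+2\rho$, as stage 3 requires. Moreover
$$\widetilde M=\begin{pmatrix}I&O\\H_{21}H^{-1}&I\end{pmatrix}
\begin{pmatrix}H&O\\O&S'\end{pmatrix}
\begin{pmatrix}I&H^{-1}H_{12}\\O&I\end{pmatrix}.$$
The outer factors and their inverses have norms at most $1+\theta$. So the singular values of $\diag(H,S')$ and of $\widetilde M$ agree within a factor of $(1+\theta)^2$. For $j\ge1$ it follows that
$$\min\{\sigma_q(H),\sigma_{r-q+j}(S)\}\le(1+\theta)^2\sigma_{r+j}(\widetilde M)\le(1+\theta)^2\rho<\sigma_q(H).$$
Hence the minimum equals $\sigma_{r-q+j}(S)$. Since $\widetilde M-Z=S-Y$, we obtain
\begin{align*}
\sigma_j(M-Z)&\le\sigma_{r-q+j}(S)+2\delta\le(1+\theta)^2(\sigma_{r+j}(M)+\delta)+2\delta\\
&\le\sigma_{r+j}(M)+6\theta\sigma,
\end{align*}
which proves (\ref{eqsvd}).

The same comparison shows that the $r$ largest singular values of $\diag(H,S')$ are those of $H$ and the $r-q$ largest of $S$. Consequently $|s_j-\sigma_j(M)|\le2.1\theta\sigma_j(M)+3\delta\le\epsilon\sigma_j(M)$ for $j\le r$.

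Finally, $k=O(\ell)$, the matrix $S$ is $(k+1+2r)$-hierarchical, and $\beta/\delta=O(N^2/\epsilon^2)$. The cost bounds follow from Theorem \ref{thca} and Lemmas \ref{lehier} and \ref{ledefl}.
\end{proof}

\begin{corollary}\label{coui}
Within the same cost bounds one can compute a matrix $Z$ of rank at most $r$ such that $|M-Z|\le(1+\epsilon)|M-M_r|$ simultaneously for all unitarily invariant norms $|\cdot|$.
\end{corollary}

\begin{proof}
Apply the theorem with $\epsilon/N$ in place of $\epsilon$. Normalize $|\cdot|$ to equal the spectral norm on matrices of rank one. It is a monotone norm of the vector of singular values, and so (\ref{eqsvd}) gives $|M-Z|\le|M-M_r|+\epsilon\sigma_{r+1}(M)$. Furthermore $\sigma_{r+1}(M)\le|M-M_r|$.
\end{proof}

\begin{remark}
The proof uses positivity only for the minors of order at most $r+2k=r+O(\ell)$.
\end{remark}

\section{Generators of Globally Maximal Volume}\label{svol}

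Encode an $r\times r$ submatrix by the vector ${\bf z}=(i_1,\dots,i_r,j_1,\dots,j_r)$, where $i_1<\dots<i_r$ and $j_1<\dots<j_r$. These vectors form a lattice $\mathcal L$ under the componentwise minimum $\wedge$ and maximum $\vee$. Let $f({\bf z})$ be the logarithm of the volume. The following inequality belongs to the family described in \cite{S04}; we include a short proof.

\begin{lemma}\label{lesuper}
If $M$ is totally positive, then $f({\bf x}\wedge{\bf y})+f({\bf x}\vee{\bf y})\ge f({\bf x})+f({\bf y})$ for all ${\bf x},{\bf y}\in\mathcal L$.
\end{lemma}

\begin{proof}
One can move within $\mathcal L$ from any vector to any larger one by unit steps, each time increasing the last coordinate in which they differ. Take such chains from ${\bf x}\wedge{\bf y}$ to ${\bf x}$ and to ${\bf y}$. They change disjoint sets of coordinates, and their pairwise maxima form a rectangular grid in $\mathcal L$. By summation over its cells it suffices to prove that
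$$f({\bf z})+f({\bf z}+{\bf e}_a+{\bf e}_b)\ge f({\bf z}+{\bf e}_a)+f({\bf z}+{\bf e}_b)$$
whenever $a<b$ and all four vectors lie in $\mathcal L$. Write $i=z_a$ and $j=z_b$.

If $i$ is a row index and $j$ is a column index, apply (\ref{eqminor}) to the generator formed by the other $r-1$ rows and columns. The inequality becomes $\widehat E_{ij}\widehat E_{i+1,j+1}\ge\widehat E_{i+1,j}\widehat E_{i,j+1}$, which holds because $\widehat E$ is totally positive.

If both are row indices, then $i+1<j$. Let $[u,v]$ be the minor formed by the rows $u$ and $v$, the other $r-2$ rows, and the given columns. The three-term Pl\"ucker relation
$$[i,j]\,[i+1,j+1]=[i+1,j]\,[i,j+1]+[i,i+1]\,[j,j+1]$$
gives the inequality. The case of two column indices is symmetric.
\end{proof}

Volume maximization is NP-hard for general matrices \cite{P84}, \cite{CM09}. The lemma makes it tractable in our case.

\begin{theorem}\label{thvol}{\rm [Exact Volume Maximization.]}
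An $r\times r$ submatrix of maximal volume in a totally positive matrix $M$ can be found

(i) by evaluating at most $rN(1+\log_2N)^{2r-1}$ minors of order $r$;

(ii) in time polynomial in the bit size of $M$, uniformly in $r$, if $M$ is rational.
\end{theorem}

\begin{proof}
(i) We use divide and conquer as in \cite{AP88}. An {\em interval} is a set $[{\bf x},{\bf y}]=\{{\bf z}\in\mathcal L:{\bf x}\le{\bf z}\le{\bf y}\}$ for ${\bf x}\le{\bf y}$ in $\mathcal L$. Its {\em length} is $1+\sum_a(y_a-x_a)$. Bounding one coordinate in an interval gives an interval or the empty set. By the chains in the previous proof, coordinate $a$ takes all integer values from $x_a$ to $y_a$.

Write $\lambda=1+\log_2N$. We claim that $s\lambda^{d-1}$ evaluations suffice to maximize $f$ on an interval of length $s$ with at most $d\ge1$ nonconstant coordinates. For $d=1$ the interval has at most $s$ elements. For $d>1$ fix a nonconstant coordinate $a$ and its middle value $v$. By induction find a maximizer ${\bf z}$ on the slice where this coordinate equals $v$.

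If ${\bf w}$ lies in the interval and $w_a<v$, then ${\bf w}\vee{\bf z}$ lies in the slice. By Lemma \ref{lesuper},
$$f({\bf w}\wedge{\bf z})\ge f({\bf w})+f({\bf z})-f({\bf w}\vee{\bf z})\ge f({\bf w}).$$
Similarly $f({\bf w}\vee{\bf z})\ge f({\bf w})$ if $w_a>v$. So it remains to search $\{{\bf w}\in[{\bf x},{\bf z}]:w_a<v\}$ and $\{{\bf w}\in[{\bf z},{\bf y}]:w_a>v\}$, whose lengths sum to at most $s$. Continue to bisect the same coordinate in both. There are at most $\lambda$ levels, and the slices of one level take at most $s\lambda^{d-2}$ evaluations altogether. This proves the claim. Apply it to $\mathcal L$, for which $s\le rN$ and $d=2r$.

(ii) Represent ${\bf z}$ by the indicator vector of the set $\{(a,v):v\le z_a\}$, omitting the components that are constant on $\mathcal L$. This turns $\wedge$ and $\vee$ into intersection and union. The convex hull of these vectors is an order polytope defined by $O(rN)$ explicit inequalities. Each of its points is a convex combination of its level sets, which form a chain in $\mathcal L$.

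The Lov\'asz extension of $-f$ interpolates $-f$ along this chain. By Lemma \ref{lesuper} it is convex \cite{L83}, \cite{F05}. We can evaluate it to any precision in polynomial time, and so the ellipsoid method \cite{GLS88} minimizes it within $\gamma$ in time polynomial in the bit size $b$ of $M$ and in $\log(1/\gamma)$. The best level set of the computed point maximizes $f$ within $\gamma$. Distinct values of $f$ differ by at least $2^{-{\rm poly}(b)}$, because the minors are rational numbers of polynomial bit size. Choose $\gamma$ below this bound.
\end{proof}

We do not know whether exact maximization is possible in $N\cdot{\rm poly}(r,\log N)$ flops for all $r$. None of our LRA algorithms needs it.

\section{Applications -- Error Estimation and a Superfast Multipole Method}\label{sapp}

For totally positive inputs we can now meet two further goals of \cite{PLSZ16} in the worst case.

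\begin{corollary}{\rm [Superfast a Posteriori Error Estimation.]}
Let $M$ be totally positive, and let $Z'$ be any given matrix of rank at most $r$. Within the cost bounds of Theorem \ref{thsvd} one can compute $\|M-Z'\|$ with relative error at most $\epsilon$.
\end{corollary}

\begin{proof}
Use the notation of Algorithm \ref{algsvd} and write $\nu=\|M-Z'\|$, so that $\nu\ge\sigma_{r+1}(M)\ge e/N$. The matrix $\widetilde M-Z'$ is $(k+1+2r)$-hierarchical, and its norm differs from $\nu$ by at most $\delta\le\theta\nu$. That norm is bounded by the computable number $\|CUR-Z'\|+\rho\le(1+2N^2)\nu$. So $O(\ell)$ steps of bisection with Lemma \ref{letest} suffice.
\end{proof}

\begin{corollary}{\rm [Superfast Multiplication with Componentwise Error Bounds.]}
Given a totally positive matrix $M$ and a vector ${\bf x}$, one can compute a vector ${\bf y}$ such that
$$|y_i-(M{\bf x})_i|\le\epsilon\max_jM_{ij}|x_j|\quad\hbox{for all }i$$
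by reading $O(N\ell\log^2N)$ entries and performing $O(N\ell^2\log^2N)$ flops. For nonnegative ${\bf x}$ every component thus has relative error at most $\epsilon$.
\end{corollary}

\begin{proof}
Drop the columns with $x_j=0$ and multiply the others by $|x_j|$. Divide every row by its maximum, found by Lemma \ref{lesmawk}. The resulting matrix is totally positive and has Chebyshev norm 1. Approximate its entries within $\epsilon/N$ by Lemma \ref{lehier} with the empty generator, multiply the approximation by the vector of signs of ${\bf x}$, and undo the scaling of the rows.
\end{proof}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Proof of Lemma \ref{lecross}}\label{across}

Only the first inequality needs a proof. By Lemma \ref{lelw} write $A=T_1\cdots T_h$. A {\em path} is a sequence $x(0),\dots,x(h)$ in $\{1,\dots,2k\}$ whose {\em weight} $\prod_t(T_t)_{x(t-1),x(t)}$ is positive. Of two paths at different levels at most one moves in a given step, and it moves by 1. Hence
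\begin{equation}\label{eqorder}
x(t-1)<x'(t-1)\quad\hbox{implies}\quad x(t)\le x'(t).
\end{equation}

A {\em system} consists of $2k$ paths that start at $1,\dots,2k$ and have distinct endpoints. Its weight is the product of their weights, and $\per A$ is the total weight of all systems. Color the first $k$ paths red and the others blue. Call a system {\em good} if paths of the same color never occupy the same level at the same time and the red paths end in $\{k+1,\dots,2k\}$. Every minor of a bidiagonal matrix is the product of the diagonal entries of its submatrix. So the Cauchy--Binet formula and (\ref{eqorder}) show that $\det X\det Y$ is the total weight of the good systems.

Sort the levels of a system at each time, obtaining {\em strands} $z_1(t)\le\dots\le z_{2k}(t)$. By (\ref{eqorder}) the strands use the same multiset of transitions at each step as the paths do. Thus the weight of a system depends only on its strands. Fix the strands of some good system. It suffices to show that at most a fraction $2^{-k^2}$ of the systems with these strands are good.

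No three strands coincide at one time, since two of the corresponding paths would have the same color. A {\em meeting} is a maximal time interval on which two adjacent strands coincide. No meeting contains time $0$ or $h$, and meetings that share a strand are disjoint in time. Number the meetings $1,\dots,c$ in the order of their starting times, and let meeting $l$ involve the strands $p_l$ and $p_l+1$.

Two paths enter each meeting from different levels and leave it to different levels, either keeping or exchanging their strands. Outside the meetings a path has no choice. So the systems with the given strands correspond bijectively to the vectors $\omega\in\mathbb F_2^c$, where $\omega_l=1$ denotes an exchange.

Encode red by 1 and blue by 0, and define vectors in $\mathbb F_2^{2k}$ by
$${\bf b}^0=(1,\dots,1,0,\dots,0),\qquad{\bf b}^l={\bf b}^{l-1}+\omega_l({\bf e}_{p_l}+{\bf e}_{p_l+1}),$$
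where ${\bf b}^0$ has $k$ ones. Exchanging two different colors flips both of them. Hence ${\bf b}^l$ lists the colors of the strands after $l$ meetings, provided that different colors have met at each of them. By induction on $l$, a system is good if and only if
$$b^{l-1}_{p_l}+b^{l-1}_{p_l+1}=1\ \hbox{ for }l=1,\dots,c,\qquad{\bf b}^c=(0,\dots,0,1,\dots,1).$$

These equations are affine in $\omega$. So the good systems form an affine subspace of $\mathbb F_2^c$, say of dimension $g$. Some $g$ coordinates can be prescribed freely on this subspace. By setting them to zero we obtain a good system with at most $c-g$ exchanges. On the other hand, moving $k$ ones past $k$ zeros takes at least $k^2$ exchanges of neighbors. Therefore $c-g\ge k^2$, and the fraction of good systems is $2^{g-c}\le2^{-k^2}$. \qed

\section{Hard Inputs}\label{ahard}

Say that an algorithm has a {\em finite factor} if its output $Z$ satisfies $\|M-Z\|_F\le\phi\,\tau_{r+1}(M)$ for some $\phi$ depending only on $m$, $n$, and $r$.

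\begin{theorem}
(i) A deterministic algorithm with a finite factor on all totally positive inputs reads at least $r\max\{m,n\}$ entries of some such input.

(ii) Let $r\ge2$. An algorithm that achieves a finite factor with probability at least $1/2$ on every input that is sign-regular of order $r-1$ reads at least $mn/2-1$ entries in the worst case.
\end{theorem}

\begin{proof}
Assume that $m\ge n$. Fix totally positive matrices $P\in\mathbb R^{m\times n}$ and $Q\in\mathbb R^{n\times n}$, for example Vandermonde matrices with increasing positive nodes.

(i) Let $D=\diag(I_r,tI_{n-r})$ for $t>0$. The matrix $M=PDQ^T$ is totally positive by the Cauchy--Binet formula. Fix $\delta>0$, independent of $t$, such that all matrices within spectral distance $\delta$ from $P$ are totally positive.

If fewer than $rm$ entries of $M$ are read, then fewer than $r$ are read in some row $i$. Choose a unit vector ${\bf w}$, supported on the first $r$ coordinates, such that $Q{\bf w}$ vanishes at the positions read in that row. The matrix
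$$M'=(P+\delta{\bf e}_i{\bf w}^T)DQ^T=M+\delta{\bf e}_i(Q{\bf w})^T$$
is totally positive and produces the same output. Now $\|M-M'\|_F\ge\delta\sigma_n(Q)$, while $\tau_{r+1}(M)$ and $\tau_{r+1}(M')$ are in $O(t)$. This is a contradiction for small $t$.

(ii) The matrix $L=P\diag(I_{r-1},O)Q^T$ has rank $r-1$, and its minors of order at most $r-1$ are positive. For small $\delta>0$ this positivity holds for all $mn$ matrices $L+\delta{\bf e}_i{\bf e}_j^T$. They have rank at most $r$ and so must be output exactly. Fix the random choices of the algorithm and suppose that it reads at most $q$ entries. On all but at most $q$ of these matrices it behaves as it does on $L$, and so it is correct on at most $q+1$ of them. Averaging gives $q+1\ge mn/2$.
\end{proof}

\begin{remark}
We cannot allow zero minors either. All minors of the hard inputs ${\bf e}_i{\bf e}_j^T$ of \cite{PLSZ16} are nonnegative.
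\end{remark}

\end{document}
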